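# How Many Arms Are Worth Identifying? Lower Bounds for Shortlists with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Arms identification with Knapsacks (OAK) asks a learner to return the support of a linear program, which has at most $d$ arms when there are $d$ resources. This support stands in for the arms of the optimal dynamic policy. We study whether a longer output could be worth more. The loss of a list is the fraction of the optimal reward forfeited when a policy that knows the distributions may use only that list.

Let every resource have budget $B=bT$ over $T$ rounds, with $b\le 1/2$. When $d\to\infty$ and $B/\ln d\to\infty$, the worst-case loss of the best list of $k$ arms is $(1+o(1))\sqrt{2(1-b)\ln d/B}$ for all $d\le k\le \exp(d^{o(1)})$, and the support already attains it. If also $T=d^{o(1)}$, we determine the worst-case loss for $k=\exp(d^\alpha)$, $0<\alpha<1$, within a factor $2+o(1)$.

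On non-degenerate instances with relative vertex gap and slack at least $\gamma$, the support loses $O(1/(\gamma B))$ once $B\ge16\gamma^{-2}\ln d$. If $r=\min\{d,1/\gamma\}$ exceeds an absolute constant $K$, we construct one such instance on which every list of at most $e^{r/K}$ arms loses $\Omega(1/(\gamma B))$ at all these budgets.

## 1. Introduction

Pure exploration reduces a large set of candidate actions to a small set that is used afterwards. In an ordinary bandit problem a correct reduction loses nothing, because the optimal policy pulls only the best arm. In bandits with knapsacks (BwK), pulls consume limited resources, and the optimal policy reacts to the stock that remains (Badanidiyuru et al., 2013).

Li et al. (2023) introduced the OAK problem as the pure exploration version of BwK. They first describe the optimal arms as those that the optimal dynamic policy selects in expectation. They then formalize them as the support $\mathcal X^*$ of the linear relaxation, and study the probability of missing $\mathcal X^*$ in terms of the gaps between the vertices of the feasible region. One of their motivations is that knowing $\mathcal X^*$ helps a later policy collect reward.

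Such a guarantee could be improved by making the error probability smaller or by making the output more valuable. We study the second possibility. A seller who has run a pricing experiment, for example, could keep $d^2$ or $d^{100}$ offers instead of $d$, and use the extra ones to respond to fluctuations in inventory. Would that give a better guarantee?

A large gap between the linear relaxation and the dynamic optimum does not answer this question, since that gap also affects the policy with all arms. We need instances on which the full arm set absorbs fluctuations that no short list can absorb. The list may be chosen with complete knowledge of the instance, and its arms may be mixed adaptively.

### 1.1. Our contributions

First, we bound the loss of $\mathcal X^*$ (Theorem 3.2). A standard argument gives $\sqrt{2(1-b)\ln(ed)/B}+O(\ln d/B)$. On non-degenerate instances, we show that the vertex gap also measures how strongly the optimal arms can steer consumption. If the relative vertex gap and slack are at least $\gamma$, this gives loss $O(1/(\gamma B))$ for $B\ge16\gamma^{-2}\ln d$, with no further dependence on $d$ or on a condition number.

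Then, we prove our main results: for $b\le1/2$, much longer lists cannot improve either bound in the worst case.

- Lists of $k$ arms can lose $(1-\epsilon)\sqrt{2(1-b)L/B}$, where $L=\ln(d/\ln k)$, provided $L$ and $B/L$ are large in terms of $\epsilon$ (Theorem 4.1). So $\exp(d^{o(1)})$ arms do not even improve the leading constant.
- If $r=\min\{d,1/\gamma\}$ is large, there is a fixed instance on which lists of size up to an exponential in $r$ lose $\Omega(1/(\gamma B))$ for all $B\ge\gamma^{-2}$ (Theorem 4.2). This covers budgets at which $\mathcal X^*$ is easy to identify.

Last, we show that stretched-exponential lists do help when the horizon is short (Theorem 5.1). For $T=d^{o(1)}$, $B/\ln d\to\infty$ and $k=\exp(d^\alpha)$, the resulting bound matches Theorem 4.1 within a factor $2+o(1)$.

## 2. Problem Setup and Technical Preliminaries

Vectors and matrices are bold, and $\bar v$ is the average of the entries of $\boldsymbol v$. The letter $K$ denotes an absolute constant that may differ between statements. We write $\mathbb E_{t}$ for expectation given the history through round $t$.

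### 2.1. Problem setup

There are $m$ arms, $d\ge2$ resources and $T$ rounds. Each resource has budget $B=bT\ge1$, where $b\le1$. A pull of arm $i$ yields a reward in $[0,1]$ with mean $\mu_i$ and, independently, a consumption vector in $[0,1]^d$ with mean $\boldsymbol C_{\cdot,i}$. Resource 1 is time, scaled so that each round uses $b$ units. A null arm, which uses only time and earns nothing, is always available and is not counted among the $m$ arms. Play stops at the first round in which some total consumption exceeds $B$, and that round earns nothing.

For a list $\mathcal S\subseteq[m]$, let $V(\mathcal S)$ be the largest expected reward of a policy that knows the distributions and uses only $\mathcal S$ and the null arm. Define

$$V^*=V([m]),\qquad \mathrm{Loss}(\mathcal S)=1-V(\mathcal S)/V^*.$$

The output of an identification algorithm is evaluated on a fresh run with a fresh budget. A lower bound for all lists of a given size therefore applies to every algorithm with outputs of that size, however much it explores.

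### 2.2. Linear relaxation

The relaxation is

$$\mathrm{OPT}=\max_{\boldsymbol x\in\mathcal D}\boldsymbol\mu^\top\boldsymbol x,\qquad \mathcal D=\{\boldsymbol x\ge\boldsymbol 0:\boldsymbol C\boldsymbol x\le b\boldsymbol 1\}.\tag{1}$$

Let $\boldsymbol x^*$ be its solution, $\mathcal X^*$ the support of $\boldsymbol x^*$, and $\mathcal Y^*$ the set of active resource constraints. Like Li et al. (2023), we assume the following throughout. All our constructions satisfy it.

**Assumption 2.1.** The maximizer in (1) is unique and non-degenerate. In particular, the submatrix of $\boldsymbol C$ with rows $\mathcal Y^*$ and columns $\mathcal X^*$ is square and invertible.

The vertex gap $\Delta_2$ is $\mathrm{OPT}$ minus the value of the second-best vertex of $\mathcal D$. The *margin* of the instance is

$$\gamma=\min\Big\{\frac{\Delta_2}{\mathrm{OPT}},\ \min_{j\notin\mathcal Y^*}\Big(1-\frac{(\boldsymbol C\boldsymbol x^*)_j}{b}\Big)\Big\}\in(0,1].$$

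Let $Z_j(t)$ be the consumption of resource $j$ in the first $t$ rounds, minus $bt$.

**Lemma 2.2.** *(i) $V^*\le(1+1/B)\,T\cdot\mathrm{OPT}$.*

*(ii) Run a policy for $T$ rounds while ignoring the knapsacks, and suppose its conditional mean reward in each round is at most $R$. Enforcing the knapsacks lowers its expected reward by at most*

$$R\sum_{u=1}^T\mathbb P\Big[\max_{j\ge2}Z_j(T-u)>bu-1\Big].\tag{2}$$

*Proof.* Count the expected pulls of each arm, including the overflowing pull. They consume at most $B+1$ of each resource, so this vector divided by $(1+1/B)T$ lies in $\mathcal D$. This gives (i). Total consumption never decreases, so a round is paid whenever each resource $j\ge2$ has used at most $B-1$ before it. This gives (ii). □

We often bound (2) using $\sum_{u\ge1}\mathbb P[Y>bu-1]\le(\mathbb EY+1)/b$ for $Y\ge0$.

## 3. Steer Algorithm and the Value of Optimal Arms

This section establishes the guarantees that longer lists would have to beat.

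### 3.1. Steer algorithm

For $\boldsymbol s\in\mathbb R^{\mathcal Y^*}$, let $\boldsymbol x(\boldsymbol s)$ be the vector supported on $\mathcal X^*$ with $(\boldsymbol C\boldsymbol x(\boldsymbol s))_j=b(1-s_j)$ for all $j\in\mathcal Y^*$. This map is affine, so there is a vector $\boldsymbol p$ with

$$\boldsymbol\mu^\top\boldsymbol x(\boldsymbol s)=\mathrm{OPT}\,(1-\boldsymbol p^\top\boldsymbol s).$$

Since $\boldsymbol x(\boldsymbol 1)=\boldsymbol 0$, the entries of $\boldsymbol p$ sum to one. The next lemma follows the edges leaving $\boldsymbol x^*$, as Li et al. (2023) do to compare reduced costs with vertex gaps.

**Lemma 3.1.** *Every $p_j$ is at least $\gamma$, so $|\mathcal X^*|\le\min\{d,1/\gamma\}$. If $\boldsymbol s\ge\boldsymbol 0$ and $\boldsymbol p^\top\boldsymbol s\le\gamma$, then $\boldsymbol x(\boldsymbol s)\in\mathcal D$, and $(\boldsymbol C\boldsymbol x(\boldsymbol s))_j\le b(1-\gamma+\boldsymbol p^\top\boldsymbol s)$ for all $j\notin\mathcal Y^*$.*

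*Proof.* By non-degeneracy, the feasible points $\boldsymbol x(t\boldsymbol e_j)$ form an edge of $\mathcal D$, with $0\le t\le t_j$ and $t_j>0$. Consumption is nonnegative, so $t_j\le1$. The far endpoint is a vertex, so $p_jt_j\ge\gamma$.

Now $\boldsymbol x(\boldsymbol s)$ is the combination of $\boldsymbol x^*$ and these endpoints that gives the endpoints weights $s_j/t_j$. Their total weight is $\omega\le\boldsymbol p^\top\boldsymbol s/\gamma\le1$. Hence $\boldsymbol x(\boldsymbol s)$ is feasible, and it uses a non-active resource at rate at most $(1-\omega)b(1-\gamma)+\omega b$. □

So there is a total correction allowance of order $\gamma$, which must be shared among the active resources. Let $\mathcal J=\mathcal Y^*\setminus\{1\}$ and $\eta=\gamma/20$. We share the allowance using the barrier

$$\Phi(\boldsymbol z)=\min_{h>\max_{j\in\mathcal J}z_j}\Big\{h+\frac1{\eta^2}\sum_{j\in\mathcal J}\frac{p_j}{h-z_j}\Big\}.\tag{3}$$

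This is a weighted form of the potential used by Audibert and Bubeck (2009), Batson et al. (2012), and Pesenti and Vladu (2023).

**Algorithm 1** Steer. In each round $t$:

1. If $\mathcal J\ne\emptyset$, set $\boldsymbol z=(Z_j(t-1))_{j\in\mathcal J}$ and let $h$ attain (3).
2. For $j\in\mathcal J$, set $s_j=8/(h-z_j)$ if $\Phi(\boldsymbol z)>0$, and $s_j=0$ otherwise.
3. If time is an active constraint, set $s_1=\eta$.
4. Draw an arm with probabilities $\boldsymbol x(\boldsymbol s)+\eta\boldsymbol x^*$, and use the null arm with the remaining probability.

### 3.2. Theoretical result

**Theorem 3.2.** *(i) Every instance satisfies*

$$\mathrm{Loss}(\mathcal X^*)\le\sqrt{\frac{2(1-b)\ln(ed)}{B}}+\frac{2\ln(ed)}{B}.$$

*(ii) If the margin is at least $\gamma$ and $B\ge16\gamma^{-2}\ln d$, then $\mathrm{Loss}(\mathcal X^*)\le K/(\gamma B)$.*

*Proof Sketch.* For (i), sample from $\boldsymbol x^*$ and apply Bernstein's inequality. For (ii), the corrections in Algorithm 1 outweigh the second-order growth of $\Phi$. The largest excess over all active resources then stays of order $1/\gamma$, with no union bound over them. Appendix A contains the full proof. □

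## 4. Lower Bounds

This section shows that both parts of Theorem 3.2 remain tight for much longer lists. In the constructions we index the resources other than time by $1,2,\dots$.

### 4.1. A lower bound with the exact constant

**Theorem 4.1.** *For each $\epsilon\in(0,1)$ there is $K_\epsilon$ with the following property. Let $b\le1/2$, $k\ge2$ and $L=\ln(d/\ln k)$. Suppose that*

$$L\ge K_\epsilon,\qquad B\ge K_\epsilon L,\qquad 0<\gamma\le K_\epsilon^{-1}\sqrt{L/B}.$$

*Then there is an instance with $d$ resources, margin $\gamma$ and $|\mathcal X^*|=1$ on which every list of at most $k$ arms satisfies*

$$\mathrm{Loss}(\mathcal S)\ge(1-\epsilon)\sqrt{\frac{2(1-b)L}{B}}.$$

*Proof Sketch.* Put $n=d-1$, $\theta=\epsilon/6$ and $\beta=b(1-\gamma)$. There is one arm for each set $F\subseteq[n]$ with $|F|\le\theta n/4$.

- Arm $F$ consumes exactly $\beta$ of each resource in $F$. We say that it *freezes* these resources.
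- It consumes an independent Bernoulli$(\beta)$ amount of each other resource in $[n]$.
- Its reward is $1$ if $F=\emptyset$, and $1-\gamma$ otherwise.

With all arms available, a policy freezes each resource as soon as it runs ahead by a large multiple of $\sqrt B$. But the resources that would run far ahead form a random set, and every arm on a short list freezes only a small part of that set. One of them therefore stays unfrozen almost all the time. Appendix B contains the full proof. □

Taking $k=d$ and the largest allowed $\gamma$ gives loss of order $\ln d/(\gamma B)$, with $B$ a small multiple of $\gamma^{-2}\ln d$. So the budget condition in Theorem 3.2(ii) is needed, up to its constant.

### 4.2. A lower bound at all long horizons

The previous theorem needs a margin that shrinks as $B$ grows. The next one holds on a fixed instance.

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. Let $b\le1/2$ and $r=\min\{d,1/\gamma\}\ge K$. There is an instance with $d$ resources and margin at least $\gamma$, whose arms do not depend on $T$, such that whenever $B\ge\gamma^{-2}$, every list with at most $e^{r/K}$ arms outside $\mathcal X^*$ satisfies*

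$$\mathrm{Loss}(\mathcal S)\ge\frac1{K\gamma B}.$$

*Proof Sketch.* Take a small constant $\rho$, put $g=2\gamma/\rho$, and take $n=\Theta(r)$ with $2ng\le1$. Only time and $n$ other resources are used. Each arm has a label $\boldsymbol v\in[-1,1]^n$ and consumes

$$\tfrac12\zeta_j+\tfrac b2(1+v_j)$$

of resource $j$, where the $\zeta_j$ are independent Bernoulli$(b)$ variables. There are two kinds of arms.

- The $n+1$ *basic arms* have labels $\boldsymbol v^0=g\boldsymbol 1$ and $\boldsymbol v^j=g\boldsymbol 1-2ng\,\boldsymbol e_j$. Their reward is $\frac12+\frac18\bar v$.
- The $2^n$ *correction arms* have labels in $\{-1,1\}^n$. Their reward is $\frac12+\frac18\bar v-\rho$.

The basic arms form $\mathcal X^*$. They steer slowly and leave an imbalance of order $1/g$ per resource. The full set of correction arms removes most of it cheaply in the last rounds. The correction arms on a short list are all nearly orthogonal to the signs of the recent noise, so they cannot do this. Appendix C contains the full proof. □

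## 5. Special Cases

We now give an upper bound for long lists and collect the regimes in which our bounds meet.

### 5.1. Long lists at short horizons

**Theorem 5.1.** *Let $2\le T\le k\le e^d$, $0<\epsilon\le1$ and $\ell=\ln(3dT^3/\ln k)$. Every instance has a list of at most $k$ arms with*

$$\mathrm{Loss}(\mathcal S)\le2(1+\epsilon)\sqrt{\frac{\ell}{B}}+\frac{K\ln(dT)}{\epsilon^2B}.$$

The policy follows a simulated run of the optimal policy. Once a real resource gets too far ahead of its simulated copy, the two are coupled. Few resources ever need this, so for a fixed random seed the simulation can reach few arms. Appendix D gives the algorithm and the proof.

### 5.2. Consequences for identification

Fix $b\le1/2$. For given $d$ and $B$, let $\mathcal E_k(\gamma)$ be the supremum of $\min_{|\mathcal S|\le k}\mathrm{Loss}(\mathcal S)$ over instances with margin at least $\gamma$. Write $\mathcal E_k=\mathcal E_k(0)$.

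**Example 5.2** (Arbitrary margin). *Let $d\to\infty$ and $B/\ln d\to\infty$. If $d\le k\le\exp(d^{o(1)})$, Theorems 3.2 and 4.1 give*

$$\mathcal E_k=(1+o(1))\sqrt{2(1-b)\ln d/B}.$$

*If instead $k=\lfloor\exp(d^\alpha)\rfloor$ for a fixed $\alpha\in(0,1)$, and $T=d^{o(1)}$, Theorems 4.1 and 5.1 give*

$$\sqrt{2(1-b)}-o(1)\le\frac{\mathcal E_k}{\sqrt{(1-\alpha)\ln d/B}}\le2+o(1).$$

**Example 5.3** (Fixed margin). *Let $r=\min\{d,1/\gamma\}\ge K$, $r\le k\le e^{r/K}$ and $B\ge16\gamma^{-2}\ln d$. Lemma 3.1 and Theorems 3.2 and 4.2 give $\mathcal E_k(\gamma)=\Theta(1/(\gamma B))$.*

An algorithm that misses $\mathcal X^*$ with probability $\delta$ has expected loss at most $\mathrm{Loss}(\mathcal X^*)+\delta$. On a fixed instance, uniform sampling already makes $\delta$ exponentially small in $B$, because the optimal basis survives small perturbations. So on the instance of Theorem 4.2, as $B\to\infty$, neither a better error exponent nor $e^{r/K}$ extra arms can change the order of the loss.

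Theorem 4.2 also separates two meanings of "optimal arm". The arms that an optimal dynamic policy pulls with positive probability form a list with zero loss. On that instance there are more than $e^{r/K}$ of them at every $B\ge\gamma^{-2}$, while $|\mathcal X^*|\le r$.

## 6. Related Work

### 6.1. Pure exploration problems

The OAK problem and the vertex gap are due to Li et al. (2023). Tang et al. (2024) identify the support of a constrained optimum under a plain sampling budget. They report errors in two lemmas behind the error bounds of Li et al. (2023), and our proofs do not use those bounds. Li and Cheung (2024) identify the arm of highest mean under resource constraints. Chen et al. (2025) study lists that retain the best arm of an ordinary bandit. These works bound the sampling needed to find a prescribed target, whereas we bound the value of any target of a given size.

### 6.2. Bandits with knapsacks

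Restricting BwK to a fixed subset of arms appears in the preadjusted discretization of Badanidiyuru et al. (2013). Losses of order $\sqrt{\ln d/B}$ against an offline optimum are familiar from online linear programming (Agrawal et al., 2014), and Theorem 3.2(i) is a routine bound of this kind. Flajolet and Jaillet (2015) and Li et al. (2021) steer consumption within an optimal basis, with bounds that involve $d$ and the conditioning of the basis. They also learn the distributions, so their guarantees are not directly comparable with Theorem 3.2(ii).

The closest lower bound we know is that of Simchi-Levi et al. (2019): a policy that cannot switch often enough to visit an optimal support suffers linear loss. Our bounds concern lists far larger than the support. Related restrictions have been studied for non-adaptive stochastic packing (Dean et al., 2005), packing with randomly active elements (Dughmi et al., 2022), two-price policies (Balseiro et al., 2023), and auction menus (Hart and Nisan, 2013).

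## 7. Conclusion

In the regimes of Examples 5.2 and 5.3, the set that an OAK algorithm aims to return is worst-case optimal among far longer lists. This holds to the leading constant for up to $\exp(d^{o(1)})$ arms. With a fixed margin, it holds up to a constant factor for a number of arms exponential in $\min\{d,1/\gamma\}$.

Our hard instances have exponentially many arms, and our upper bounds assume known distributions when the list is used. We have not determined the exact constant for lists of size $\exp(d^\alpha)$, or whether the factor $T^3$ in Theorem 5.1 can be removed.

## A. Analysis of Algorithm 1 (Theorem 3.2)

### A.1. Main lemmas

We start with a drift bound in the style of Hajek (1982).

**Lemma A.1.** *Let $0<a\le1$. Let $U_t,D_t$ be adapted, with $U_0\le h_0$, $U_t-U_{t-1}\le D_t$ and $|D_t|\le2$. Suppose that $\mathbb E_{t-1}D_t\le-ab$ and $\mathbb E_{t-1}D_t^2\le12b$ whenever $U_{t-1}>h_0$. Then for all $t$ and $y$,*

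$$\mathbb P[U_t>y]\le4e^{-a(y-h_0-2)/24}.$$

*Proof.* Put $D'_t=D_t$ if $U_{t-1}>h_0$, and $D'_t=-ab$ otherwise. Let $W_0=0$ and $W_t=(W_{t-1}+D'_t)^+$. By induction, $U_t\le h_0+2+W_t$.

Let $\lambda=a/24$ and $\psi(w)=e^{\lambda w}-\lambda w$, which is minimized at $0$. Write $W=W_{t-1}$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\begin{aligned}\mathbb E_{t-1}\psi(W_t)&\le\psi(W)-\lambda ab\,(e^{\lambda W}-1)+12b\lambda^2e^{\lambda W}\\&\le\psi(W)+\lambda ab\,(1-\psi(W)/2).\end{aligned}$$

Hence $\mathbb E\psi(W_t)\le2$ by induction. Since $e^{\lambda w}\le2\psi(w)$, Markov's inequality finishes the proof. □

**Lemma A.2.** *Algorithm 1 is well defined. Run without the knapsacks, it uses each non-active resource at conditional mean rate at most $b(1-\gamma/2)$. For all $t$, all $y$ and all $i\in\mathcal J$,*

$$\mathbb P\Big[\max_{j\in\mathcal J}Z_j(t)>y\Big]\le6e^{-\gamma y/1000},\qquad\mathbb P[Z_i(t)<-y]\le6e^{-\gamma y/1000}.$$

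*Proof.* Suppose $\mathcal J\neq\emptyset$. At the minimizer in (3), put $g_j=h-z_j$ and $q_j=p_j/(\eta g_j)^2$. The first-order condition is $\sum_jq_j=1$. Thus $g_j\ge\sqrt{p_j}/\eta\ge2$ by Lemma 3.1. Cauchy–Schwarz gives $\sum_jq_jg_j=\eta^{-1}\sum_j\sqrt{p_jq_j}\le1/\eta$. Therefore

$$\max_jz_j\le\Phi(\boldsymbol z)\le h+\frac1\eta,\qquad\sum_j\frac{p_j}{g_j}\le\eta,\qquad\sum_j\frac{q_j}{g_j}\ge\eta,\tag{4}$$

where the last bound uses Jensen's inequality.

It follows that $\boldsymbol p^\top\boldsymbol s\le9\eta$, which also holds if $\mathcal J=\emptyset$. By Lemma 3.1, the vector $\boldsymbol x(\boldsymbol s)+\eta\boldsymbol x^*$ is nonnegative and uses non-active resources at rate at most $b(1-\gamma+10\eta)=b(1-\gamma/2)$. It uses an active resource $j$ at rate $b(1+\eta-s_j)$. In either case time is used at rate at most $b$, so the probabilities sum to at most one.

Let $\delta_j$ be the next increment of $Z_j$, for $j\in\mathcal J$. Then $|\delta_j|\le1$, its conditional mean is $b(\eta-s_j)$, and its conditional second moment is at most $3b$. Keeping $h$ fixed in (3) and using $g_j\ge2$,

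$$\Phi(\boldsymbol z+\boldsymbol\delta)-\Phi(\boldsymbol z)\le D:=\sum_jq_j\Big(\delta_j+\frac{2\delta_j^2}{g_j}\Big).$$

Here $|D|\le2\sum_jq_j|\delta_j|\le2$, so $D$ has conditional second moment at most $12b$. If $\Phi(\boldsymbol z)>0$, its conditional mean is at most $b\eta-2b\sum_jq_j/g_j\le-b\eta$. Since $\Phi(\boldsymbol 0)\le2/\eta$, Lemma A.1 applies to $\Phi$ with $a=\eta$ and $h_0=2/\eta$. This gives the first tail bound.

Now suppose $z_i<-17/\eta$. If $\Phi(\boldsymbol z)\le0$, then $s_i=0$. Otherwise (4) gives $h>-1/\eta$, so $g_i>16/\eta$ and $s_i<\eta/2$. Lemma A.1 therefore applies to $-Z_i$ with $a=\eta/2$ and $h_0=17/\eta$. This gives the second bound. □

### A.2. Proof of Theorem 3.2

(i) Sample independently from $\boldsymbol x^*$. For positive arguments, the moment generating function of each round's consumption of a resource is at most that of a Bernoulli$(b)$ variable. Bernstein's inequality gives $\mathbb P[Z_j(t)>f(x)]\le e^{-x}$ for all $t\le T$, where

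$$f(x)=\sqrt{2(1-b)Bx}+2x/3.$$

By a union bound, $\max_jZ_j(t)$ is stochastically dominated by $Y=f(\ln d+E)$, where $E$ is a standard exponential variable. By concavity, $\mathbb EY\le f(\ln(ed))$. Lemma 2.2 with $R=\mathrm{OPT}$ gives $\mathrm{Loss}(\mathcal X^*)\le(\mathbb EY+2)/B$. The claim follows since $\ln(ed)\ge3/2$.

(ii) We may take $\gamma$ to be the margin itself. The conditional mean reward of Algorithm 1 is $\mathrm{OPT}\,(1+\sum_{j\in\mathcal J}p_j(\eta-s_j))\le2\,\mathrm{OPT}$. By Lemma A.2, its expected reward without the knapsacks is

$$\mathrm{OPT}\Big(T+\frac1b\sum_{j\in\mathcal J}p_j\,\mathbb EZ_j(T)\Big)\ge\mathrm{OPT}\Big(T-\frac{6000}{\gamma b}\Big).$$

By the same lemma, the resources in $\mathcal J$ contribute $O(1/(\gamma b))$ to the sum in (2).

For a non-active resource $j$, take $\lambda=\gamma/4$, so that $(e^\lambda-1)(1-\gamma/2)\le\lambda(1-\gamma/4)$. The exponential Markov inequality gives

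$$\mathbb P[Z_j(T-u)>bu-1]\le e^{\lambda(1-\gamma/4)b(T-u)-\lambda(B-1)}\le2e^{-\gamma^2B/16-\gamma bu/8}.$$

Since $de^{-\gamma^2B/16}\le1$, these resources together contribute at most $16/(\gamma b)$. Lemma 2.2 completes the proof. □

## B. Analysis of the First Lower Bound (Theorem 4.1)

We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1).

**Lemma B.1.** *For each $\theta>0$ there is $\kappa_\theta$ with the following property. Let $W$ be a finite sum of independent centered variables in $[-1,1]$, with variance $v$. If $\kappa_\theta\sqrt v\le y\le v/\kappa_\theta$, then $\mathbb P[W>y]\ge\exp(-(1+\theta)y^2/(2v))$.*

Consider the instance of Section 4.1, and put $D_0=\sqrt{2(1-b)BL}\ge\sqrt{BL}$. The constant $K_\epsilon$ is taken large enough for each step below.

**The linear program.** Every arm uses each resource in $[n]$ at rate $\beta=b(1-\gamma)$. So $\mathcal D$ is the simplex with vertices $\boldsymbol 0$ and the $\boldsymbol e_F$. The unique optimum is $\boldsymbol e_\emptyset$, only time is active, and the margin is $\gamma$.

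**A representation of the noise.** Give each resource $j$ its own independent sequence of Bernoulli$(\beta)$ variables. A pull that does not freeze $j$ consumes the next unused entry. This gives the correct law under every policy. Let $W_j(u)$ be the centered sum of the first $u$ entries. After $t$ non-null pulls, of which $u_j$ leave $j$ unfrozen, resource $j$ has used $\beta t+W_j(u_j)$.

**The value of all arms.** Let $h=\sqrt{8B/\theta}$. Pull the arm $F=\{j:W_j(u_j)\ge h\}$ as long as this set has size at most $\theta n/4$. If it becomes larger, switch to arm $\emptyset$ for good.

By Kolmogorov's maximal inequality, each walk reaches $h$ within $T$ steps with probability at most $\theta/8$. These events are independent, so the switch has probability at most $e^{-\theta n/24}$ by the Chernoff bound.

Let $Y\ge0$ be the maximum of $W_j(u_j)$ over all resources and rounds. Up to the switch, this maximum is at most $h+1$. Given a switch, Doob's $L^2$ inequality bounds the expected further increase by $2\sqrt{nB}$. Hence

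$$\mathbb EY\le h+1+2\sqrt{nB}\,e^{-\theta n/24}=O_\theta(\sqrt B).$$

Since $Z_j(t)\le Y$, Lemma 2.2(ii) gives

$$V^*\ge(1-\gamma)T-\frac{\mathbb EY+1}{b}\ge T-\frac{\theta D_0}{b}.\tag{5}$$

**The value of a list.** Fix $\mathcal S$ with $|\mathcal S|\le k$. Put

$$D=(1-4\theta)D_0,\qquad t_0=\lceil T-D/b\rceil,\qquad u_0=\lceil(1-\theta)t_0\rceil.$$

The hypotheses ensure that $\gamma\le\theta$, $D\le\theta B$ and $\gamma B+2\sqrt B\le\theta D_0$. Define

$$J=\{j: W_j(u)>D+\gamma B\ \text{ for all }u_0\le u\le t_0\}.$$

Each resource belongs to $J$ independently, with the same probability $q$.

The variance $v$ of $W_j(u_0)$ satisfies $(1-\theta)^3(1-b)B\le v\le B$. Since $L$ and $B/L$ are large, Lemma B.1 applies with $y=(1-3\theta)D_0$. It gives

$$\mathbb P[W_j(u_0)>y]\ge\exp\Big(-\frac{(1+\theta)(1-3\theta)^2}{(1-\theta)^3}L\Big)\ge e^{-(1-2\theta)L}.$$

Independently, the walk moves by at most $2\sqrt B$ between $u_0$ and $t_0$ with probability at least $3/4$. Since $y\ge D+\gamma B+2\sqrt B$ and $n\ge d/2=\frac12e^L\ln k$, we obtain

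$$nq\ge\tfrac38e^{2\theta L}\ln k.$$

Chernoff bounds give $\mathbb P[|J|\le nq/2]\le e^{-nq/8}$ and, for each arm $F$, $\mathbb P[|J\cap F|\ge\theta nq/2]\le e^{-\theta nq/12}$. So except with probability $(k+1)e^{-\theta nq/12}\le\theta$,

$$J\ne\emptyset\qquad\text{and}\qquad|J\cap F|\le\theta|J|\ \text{ for all }F\in\mathcal S.$$

On this event, consider any sequence $F_1,\dots,F_{t_0}$ of arms from $\mathcal S$. We have

$$\sum_{j\in J}(t_0-u_j)=\sum_{t\le t_0}|J\cap F_t|\le\theta|J|\,t_0.$$

So some $j\in J$ has $u_0\le u_j\le t_0$, and it has used more than $\beta t_0+D+\gamma B\ge B$. Thus at most $t_0-1\le T-D/b$ non-null pulls are paid. Rewards are at most one, so

$$V(\mathcal S)\le T-(1-\theta)D/b\le T-(1-5\theta)D_0/b.$$

Together with (5) and $V^*\le T$, this gives $\mathrm{Loss}(\mathcal S)\ge(1-6\theta)D_0/B$, as claimed. □

## C. Analysis of the Second Lower Bound (Theorem 4.2)

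Consider the instance of Section 4.2. For now, assume only that

$$\rho\le1/64,\qquad g\le10^{-6},\qquad2ng\le1,\qquad B\ge g^{-2}.$$

All rewards and consumptions lie in $[0,1]$. An arm with label $\boldsymbol v$ uses resource $j$ at mean rate $b(1+v_j/2)$.

### C.1. Main lemmas

**Lemma C.1.** *The instance satisfies Assumption 2.1, its optimal arms are the basic arms, and its margin is at least $\rho g/2$. The instance consisting of the basic arms alone has the same optimum and margin at least $g/5$.*

*Proof.* Let $\boldsymbol x^*$ put weight $1/2$ on $\boldsymbol v^0$ and $1/(2n)$ on each other basic arm. Its value is $1/2$, and time and all $n$ resources are active. These $n+1$ equations determine the basic weights, so $\boldsymbol x^*$ is a non-degenerate vertex.

Let $\boldsymbol x$ be another vertex. Some basic arm has weight zero in $\boldsymbol x$. Otherwise $\boldsymbol x+t(\boldsymbol x-\boldsymbol x^*)$ would be feasible for small $t>0$, and $\boldsymbol x$ would not be extreme.

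Let $M_b$ and $M_c$ be the total weights of basic and correction arms in $\boldsymbol x$. Put $M=M_b+M_c\le1$, and let $\boldsymbol y$ be the $\boldsymbol x$-weighted sum of the labels. Feasibility gives $y_j\le2(1-M)$. The gap of $\boldsymbol x$ is

$$\Gamma=\tfrac12(1-M)-\tfrac18\bar y+\rho M_c\ge\tfrac14(1-M)+\rho M_c.$$

Hence $1-M\le4\Gamma$, $M_c\le\Gamma/\rho$, $y_j\le8\Gamma$ and $\bar y\ge-8\Gamma$.

If $\boldsymbol v^j$ has weight zero for some $j\ge1$, then $y_j\ge gM_b-M_c$. If $\boldsymbol v^0$ has weight zero, then $\bar y\le-gM_b+M_c$. In both cases $gM_b\le8\Gamma+M_c$. Since $M_b\ge1-4\Gamma-M_c$, we get

$$g\le10\Gamma+2M_c.$$

So $\Gamma\ge\rho g/4$ always, and $\Gamma\ge g/10$ when $M_c=0$. In particular, $\boldsymbol x^*$ is the unique optimum. Dividing by $\mathrm{OPT}=1/2$ gives both margins, since unused resources have relative slack one. □

**Lemma C.2.** *There is an absolute constant $K_0$ such that for every $1\le Q\le1/(4g)$,*

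$$V^*\ge\frac T2-\frac{K_0}{gb}\Big(e^{-Q/5000}+\sqrt{Qng}+Q\rho\Big).$$

*Proof.* Let $\tau=\lceil2Q/(gb)\rceil$ and $a=b\tau/2\in[Q/g,2Q/g]$. Then $b\tau\le g^{-2}\le B$, so $\tau\le T$.

Run Algorithm 1 for the instance of basic arms during the first $T-\tau$ rounds. By Lemmas A.2 and C.1, in this phase $\max_jZ_j(t)$ and each $-Z_j(t)$ exceed $y$ with probability at most $6e^{-gy/5000}$.

Let $z_j=Z_j(T-\tau)$, and let $\hat z_j$ be its projection onto $[-a,a]$. In each remaining round, independently draw a correction arm whose label has mean $-\hat{\boldsymbol z}/a$. For $0\le u\le\tau$,

$$Z_j(T-u)=z_j-\hat z_j+u\hat z_j/\tau+N_j(\tau-u),\tag{6}$$

where $N_j$ is a martingale started at zero, with variance at most $2b$ per step. By Doob's inequality, $N^*=\max_{j,t}|N_j(t)|$ has mean at most $4\sqrt{na}$. The tail bounds show that $\mathbb E(\max_jz_j-a)^+$ and each $\mathbb E(-z_j-a)^+$ are $O(e^{-Q/5000}/g)$.

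Without the knapsacks, the expected reward is

$$\frac T2+\frac{\mathbb E\bar Z(T)}{4b}-\rho\tau\ge\frac T2-O\Big(\frac{e^{-Q/5000}+Q\rho}{gb}\Big).$$

It remains to bound (2) with $R=1$. The terms with $u>\tau$ sum to $O(e^{-Q/5000}/(gb))$. For $u\le\tau$, equation (6) gives $Z_j(T-u)\le Y+bu/2$, where $Y=(\max_jz_j-a)^++N^*$. These terms therefore sum to at most

$$\frac{2(\mathbb EY+1)}b=O\Big(\frac{e^{-Q/5000}+\sqrt{Qng}}{gb}\Big).\qquad\square$$

**Lemma C.3.** *If $\mathcal S$ contains at most $k$ correction arms and $2ke^{-2\rho^2n}\le\rho$, then $V(\mathcal S)\le T/2-10^{-6}/(gb)$.*

*Proof.* Fix a policy that uses $\mathcal S$. Draw $\boldsymbol\zeta(1),\dots,\boldsymbol\zeta(T)$ in advance, and let the $t$-th non-null pull use $\boldsymbol\zeta(t)$. Put $\boldsymbol\xi(t)=(\boldsymbol\zeta(t)-b\boldsymbol 1)/2$ and $\boldsymbol W(u)=\sum_{t\le u}\boldsymbol\xi(t)$.

Let $N\le T$ be the number of non-null pulls, including an overflowing one, and let $N_c$ count the correction pulls among them. Let $\boldsymbol v(t)$ be the label of pull $t$, with $\boldsymbol v(t)=\boldsymbol 0$ for $t>N$. Both $\boldsymbol v(t)$ and the event $\{t\le N\}$ are determined before $\boldsymbol\xi(t)$ is seen.

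*Accounting for the reward.* No resource is used beyond $B+1$, so

$$\boldsymbol\ell:=(1+b(T-N))\boldsymbol 1-\frac b2\sum_t\boldsymbol v(t)-\boldsymbol W(N)\ge\boldsymbol 0.\tag{7}$$

The reward is at most $N/2+\frac18\sum_t\bar v(t)-\rho N_c$. Substituting (7) and using $\mathbb E\boldsymbol W(N)=\boldsymbol 0$, its expectation is at most

$$\frac T2-\frac{\Lambda-1}{4b},\qquad\text{where }\Lambda=\mathbb E\big[b(T-N)+\bar\ell+4b\rho N_c\big].\tag{8}$$

*A test vector.* Choose an integer $\tau$ such that $s=\sqrt{\tau b(1-b)/4}$ lies in $[1/(800g),1/(400g)]$. Then $b\tau\le8s^2\le B$, so $t_1=T-\tau\ge0$.

The vector $\boldsymbol G=\boldsymbol W(T)-\boldsymbol W(t_1)$ has independent centered entries of variance $s^2\ge1$. Their fourth moments are at most $3s^4+s^2\le4s^4$, so Hölder's inequality gives $\mathbb E|G_j|\ge s/2$.

Let $\sigma_j=\frac12(\operatorname{sgn}G_j-\mathbb E\operatorname{sgn}G_j)$. Let $A$ be the event that $|\boldsymbol\sigma^\top\boldsymbol v|\le\rho n$ for every correction label $\boldsymbol v$ in $\mathcal S$. Hoeffding's inequality gives $\mathbb P[A^c]\le2ke^{-2\rho^2n}\le\rho$. Define

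$$\boldsymbol\phi=\boldsymbol\sigma\mathbf 1_A-\mathbb E[\boldsymbol\sigma\mathbf 1_A].$$

This is a centered function of $\boldsymbol G$, and the subtracted vector has entries of size at most $\rho$. Hence $\|\boldsymbol\phi\|_\infty\le2$, and $|\boldsymbol\phi^\top\boldsymbol v|\le2\rho n$ for every correction label in $\mathcal S$. Basic labels have $\|\boldsymbol v\|_1\le3gn$, so they satisfy $|\boldsymbol\phi^\top\boldsymbol v|\le6gn$. By Cauchy–Schwarz,

$$\frac1n\mathbb E[\boldsymbol\phi^\top\boldsymbol G]\ge\frac s4-s\sqrt\rho\ge\frac s8.$$

*Applying the test.* Rearranging (7) gives

$$\boldsymbol G=\boldsymbol U-\boldsymbol\ell+b(T-N)\boldsymbol 1-\frac b2\sum_{t>t_1}\boldsymbol v(t)+\sum_{t>N}\boldsymbol\xi(t),$$

where $\boldsymbol U=\boldsymbol 1-\frac b2\sum_{t\le t_1}\boldsymbol v(t)-\boldsymbol W(t_1)$ is independent of $\boldsymbol G$. Thus $\mathbb E[\boldsymbol\phi^\top\boldsymbol U]=0$. Also, $\mathbb E\sum_{t>N}|\xi_j(t)|\le b\,\mathbb E(T-N)$. Taking inner products with $\boldsymbol\phi/n$ and then expectations,

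$$\frac s8\le2\,\mathbb E\bar\ell+4b\,\mathbb E(T-N)+b\rho\,\mathbb EN_c+3b\tau g\le4\Lambda+24gs^2.$$

Since $24gs\le1/16$, we obtain $\Lambda\ge s/64\ge1/(51200g)$. Inserting this into (8) and using $g\le10^{-6}$ proves the lemma. □

### C.2. Proof of Theorem 4.2

Choose an absolute constant $Q\ge1$, and then positive absolute constants $\rho\le1/64$ and $\nu\le1/2$, such that

$$K_0\big(e^{-Q/5000}+\sqrt{Q\nu}+Q\rho\big)\le\tfrac12\cdot10^{-6}.$$

Put $g=2\gamma/\rho$ and $n=\min\{d-1,\lfloor\nu/g\rfloor\}$. Then $2ng\le1$ and $B\ge\gamma^{-2}\ge g^{-2}$. If $K$ is large enough, $r\ge K$ also ensures that

$$g\le\min\{10^{-6},1/(4Q)\},\qquad\rho^2n\ge r/K,\qquad2e^{-\rho^2n}\le\rho.$$

Lemma C.1 gives margin at least $\gamma$. For every list with at most $e^{r/K}$ correction arms, Lemmas C.2 and C.3 give $V^*-V(\mathcal S)\ge10^{-6}/(2gb)$. Since $V^*\le T$, the loss is at least $10^{-6}\rho/(4\gamma B)$. □

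## D. Analysis of Long Lists (Theorem 5.1)

Define

$$r=\Big\lfloor\frac{\ln k}{3T^2}\Big\rfloor,\qquad D=2\sqrt{B\ell}+4\ell,\qquad\theta=\frac{(1+\epsilon)(D+3)+8\epsilon^{-2}\ln(dT)}{B}.$$

We have $1\le\ell\le5\ln(dT)$, so it suffices to find a list with loss at most $\theta+2/T$. We may assume that $\theta+2/T<1$, which implies $\ln d\le T$. Let $\pi$ be an optimal deterministic policy that depends only on past consumption. Backward induction provides one.

**Algorithm 2** Shadow. Draw independent uniform seeds $U_1,\dots,U_T$ and set $J=\emptyset$. In each round $t$:

1. Let $i_t$ be the arm that $\pi$ chooses after consumptions $\boldsymbol Y(1),\dots,\boldsymbol Y(t-1)$.
2. With probability $1-\theta$, pull $i_t$ and let $\boldsymbol X(t)$ be its consumption. Otherwise pull the null arm and simulate $\boldsymbol X(t)$ from the law of $i_t$.
3. Using only the seed $U_t$ as randomness, draw $\boldsymbol Y(t)$ from the law of $i_t$ conditioned on $\lfloor TY_j(t)\rfloor=\lfloor TX_j(t)\rfloor$ for all $j\in J$.
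4. Add to $J$ every resource $j$ with $\sum_{u\le t}(X_j(u)-Y_j(u))>D$.
5. Stop if the simulated consumption $\sum_{u\le t}\boldsymbol Y(u)$ exceeds a budget. Abort if $|J|>r$.

In the analysis we let this process continue even if the real consumption overflows.

**The number of arms.** Fix the seeds. The arm $i_t$ is determined by $t$ and a transcript of at most $r$ resources. For each of them, the transcript records its index and, in each round, either a blank or a value in $\{0,\dots,T\}$. So at most $T(d(T+2)^T)^r$ arms can be pulled. This is $T\le k$ if $r=0$, and at most $e^{3rT^2}\le k$ otherwise.

**The probability of aborting.** Now let the seeds be random. Given the past, $\boldsymbol X(t)$ and $\boldsymbol Y(t)$ are exchangeable, and each has the law of arm $i_t$. In particular, the $\boldsymbol Y(t)$ form a true run of $\pi$ until the algorithm ends.

Put $\delta_j(t)=X_j(t)-Y_j(t)$. When $j$ enters $J$, its accumulated difference is at most $D+1$. Afterwards it grows by at most $1/T$ per round. Therefore

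$$\sum_tY_j(t)\le B+1,\qquad\sum_tX_j(t)\le B+D+3,\qquad\sum_t\delta_j(t)^2\le v:=2B+D+4.$$

The $\delta_j(t)$ are conditionally symmetric and $\cosh x\le e^{x^2/2}$. So, as in de la Peña (1999),

$$\exp\Big(\lambda\sum_{u\le t}\delta_j(u)-\frac{\lambda^2}2\sum_{u\le t}\delta_j(u)^2\Big)$$

is a supermartingale. Its maximal inequality with $\lambda=D/v$ shows that $j$ enters $J$ with probability at most $e^{-D^2/(2v)}\le e^{-\ell}$. Hence $\mathbb E|J|\le de^{-\ell}\le(r+1)/T$, and the algorithm aborts with probability at most $1/T$.

From any history, the expected remaining reward of $\pi$ is at most $V^*$. So the simulated run earns at least $(1-1/T)V^*$ in expectation by the time the algorithm ends.

**The real run.** The coins in step 2 are independent of the process $(\boldsymbol X,\boldsymbol Y)$. Condition on that process. Resource $j$ can overflow only if $\sum_tX_j(t)>B$ and the skipped rounds account for less than $D+3$ of this sum.

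In that case the skipped amount is a sum of independent $[0,1]$ variables with mean at least $\theta B$, while $D+3\le(1-\epsilon/2)\theta B$. By the Chernoff bound, the overflow has probability at most $e^{-\epsilon^2\theta B/8}\le1/(dT)$.

So each round paid in the simulation is also played and paid in the real run with conditional probability at least $1-\theta-1/T$. The expected real reward is at least

$$(1-\theta-1/T)(1-1/T)V^*\ge(1-\theta-2/T)V^*.$$

Some fixed value of the seeds does at least as well. The arms reachable under that value form the required list. □
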